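\documentclass[a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert_*}

\title[A short proof for PINNs and Kolmogorov PDEs]{A short proof of the approximation theorem\\ for PINNs and high-dimensional Kolmogorov PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Ryck and Mishra showed that solutions of Kolmogorov PDEs with affine coefficients can be approximated by tanh neural networks with small PINN residual, at a rate that does not depend on the dimension. We give a short, self-contained proof. Our network averages independent copies of one random product: a single neuron that switches on at a random time, multiplied by a network evaluated along the diffusion at that time. The error analysis is one pointwise bias--variance estimate. It needs no time grid, no trace inequality and no general approximation theorem. It also gives smaller exponents in the bounds on the number of neurons and on the weights.
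\end{abstract}

\maketitle

\section{Introduction}

\noindent{\bf Background and context.}
A physics informed neural network (PINN) is trained to satisfy a PDE together with its initial and boundary conditions \cite{RPK}. Training can only succeed if some network of moderate size makes all these residuals small. In high dimensions, smoothness of the solution does not guarantee this, and one has to use the structure of the equation. For Kolmogorov PDEs, the structure is the representation of the solution as an expectation over a diffusion. It was used to approximate solutions at a fixed time in \cite{GHJW,BGJ}, and in space-time Lebesgue norms in \cite{HJS,AJKP}. A small residual is more demanding, since it involves one time derivative and two space derivatives of the network.
\medskip

\noindent{\bf Theory for PINNs.}
The main theorem of De Ryck and Mishra \cite[Theorem 3.3]{DM} provides such networks. Suppose that the initial datum $\varphi$, and its image $\cL\varphi$ under the generator, can be approximated in $C^2$ to accuracy $\delta$ by tanh networks with $\mathcal O(d^\alpha\delta^{-\beta})$ neurons and weights of size $\mathcal O(d^\varpi\delta^{-\zeta})$. Then the residual, the $H^1$-error and the boundary error can be brought below $\varepsilon$ by a tanh network with
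\begin{equation}\label{eq:old}
C(d\rho_d)^\lambda\varepsilon^{-\max\{5p+3,\,2+p+\beta\}}\ \text{ neurons, and weights of size }\ C(d\rho_d)^\lambda\varepsilon^{-\max\{\zeta,\,8p+6\}},
\end{equation}
for $\varepsilon\to0$. Here $p>2$, and $\rho_d$ is a H\"older constant of the diffusion.

Their proof replaces the time integral in Dynkin's formula by a Riemann sum of ramp functions. It then replaces the expectation by a sample mean, and each ingredient by a network. The residual and the $H^1$-error are estimated anew at each stage. The ramps are emulated by means of a Sobolev approximation theorem from \cite{DLM}, and the boundary is treated by a trace inequality.

The shortest later proof that we know of is by the same authors \cite[Section 4.1]{DM22}. It treats a variant with compactly supported data and a priori bounds on higher derivatives of the solution. It builds networks at fixed times and feeds them into a general transfer theorem \cite[Theorem 3.5]{DM22}. That theorem rests on piecewise Taylor expansions in time, finite differences in time and space, and again a trace inequality. It does not bound the weights.
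\medskip

\noindent{\bf Aims and scope of this paper.}
We keep Dynkin's formula, whose use in this context is due to \cite{DM}, but we do not discretize it. The time integral is itself an expectation, of a step function that jumps at a random time, and one steep tanh neuron can stand in for the step. This has three consequences.
\begin{itemize}
\item Time and path are sampled together. The time grid and the networks for the ramps disappear.
\item Bias and variance are bounded at every point, for all the relevant derivatives at once. The residual, the $H^1$-error and the boundary error all follow by integrating this one bound.
\item The exponents in \eqref{eq:old} drop to $3+\beta$ and $\max\{\zeta,8\}$.
\end{itemize}
The only outside results used are It\^o's formula and the textbook theory of SDEs with Lipschitz coefficients.

Section \ref{sec:2} fixes the setting. Section \ref{sec:3} contains the theorem, its proof and the deduction of \eqref{eq:old}. Section \ref{sec:4} discusses related ideas and limitations. Two elementary lemmas are proved in the appendix.

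\section{PINNs for linear Kolmogorov equations}\label{sec:2}

\subsection{Linear Kolmogorov PDEs}
Let $T>0$, $D=[0,1]^d$ and $Q=D\times[0,T]$. We write $|\cdot|$ for Euclidean and Frobenius norms. For each $d$ we are given affine maps $\mu:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d}$, and a function $\varphi\in C^4(\R^d)$ with bounded gradient. Their dependence on $d$ is left out of the notation. Set
\[
\cL v=\mu\cdot\nabla_xv+\tfrac12\operatorname{Trace}\big(\sigma\sigma^T\nabla_x^2v\big),\qquad g=\cL\varphi .
\]
Let $W$ be a standard $d$-dimensional Brownian motion. The SDE
\begin{equation}\label{eq:sde}
dX^x_t=\mu(X^x_t)\,dt+\sigma(X^x_t)\,dW_t,\qquad X^x_0=x,
\end{equation}
has a unique strong solution. For each $d$ and $q<\infty$, it satisfies $\|X^x_t-X^x_s\|_{L^q(\mathbb P)}=\mathcal O(|t-s|^{1/2})$, uniformly in $x\in D$ and $s,t\in[0,T]$; see \cite[Sections 5.2--5.3]{KS}. Hence, for $p>2$ and $q\ge2$, the quantities
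\begin{equation}\label{eq:rho}
\rho_d=\sup_{x\in D}\ \sup_{0\le s<t\le T}\frac{\|X^x_t-X^x_s\|_{L^q(\mathbb P)}}{(t-s)^{1/p}},\qquad \rho=\max\{1,\rho_d\}
\end{equation}
are finite. If $f\in C^2(\R^d)$ and $\nabla f$, $\cL f$ grow polynomially, the stochastic integral in It\^o's formula has mean zero. This gives Dynkin's formula,
\begin{equation}\label{eq:dynkin}
\E f(X^x_t)=f(x)+\int_0^t\E(\cL f)(X^x_s)\,ds,\qquad (x,t)\in Q.
\end{equation}

We approximate a classical solution $u\in C^{2,1}(Q)$ of
\begin{equation}\label{eq:pde}
\partial_tu=\cL u,\qquad u(\cdot,0)=\varphi .
\end{equation}
Without boundary conditions, \eqref{eq:pde} does not determine $u$. As in \cite[Remark 3.6]{DM}, the solution meant is that of the whole-space problem, $u(x,t)=\E\varphi(X^x_t)$.

\subsection{Neural networks}
A \emph{network} of depth $L$ is a real-valued map $\mathcal A_L\circ\tanh\circ\dots\circ\tanh\circ\mathcal A_1$, where the $\mathcal A_k$ are affine and $\tanh$ acts componentwise. There are no skip connections. Its \emph{weights} are all the coefficients of the $\mathcal A_k$, biases included. Its number of \emph{neurons} is the sum of the output dimensions of the $\mathcal A_k$. A network in $x$ alone or in $t$ alone is regarded as a network in $(x,t)$.

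\subsection{PINNs}
We measure errors by
\[
\cE(v)=\|\partial_tv-\cL v\|_{L^2(Q)}+\|v\|_{H^1(Q)}+\|v\|_{L^2(\partial Q)} .
\]
By \eqref{eq:pde}, the first term of $\cE(\Psi-u)$ is the norm of the PINN residual $\partial_t\Psi-\cL\Psi$. Thus $\cE(\Psi-u)$ is exactly the quantity bounded in \cite[Theorem 3.3]{DM}. We collect the derivatives that enter it in a set $\cD$, and define
\[
\cD=\{\mathrm{id},\ \partial_t,\ \partial_{x_i},\ \partial_{x_i}\partial_{x_j}:1\le i,j\le d\},\qquad \nrm{v}=\max_{\partial\in\cD}\ \sup_Q|\partial v| .
\]
For functions of $x$ alone, $\nrm{\cdot}$ is the norm of $C^2(D)$.

\section{Bounds on the approximation error for PINNs}\label{sec:3}

Fix constants $\alpha,\beta,\varpi,\zeta,T>0$, $p>2$, $C_0\ge1$ and $\kappa\ge0$. We write $a\lesssim b$ if $a\le C(d\rho)^\lambda b$, where $C$ and $\lambda$ depend on these constants only.

\begin{assumption}\label{ass}
For all $d\in\N$, $\delta\in(0,1]$ and $c\ge1$ there are networks $\widehat\varphi$ and $\widehat g$, with at most $C_0d^\alpha c^\kappa\delta^{-\beta}$ neurons and weights bounded by $C_0d^\varpi c^\kappa\delta^{-\zeta}$, such that
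\[
\|\varphi-\widehat\varphi\|_{C^2(D)}\le\delta,\qquad \|g-\widehat g\|_{C^2([-c,c]^d)}\le\delta .
\]
\end{assumption}

The hypothesis of \cite{DM} is the case $\kappa=0$. We allow $\kappa>0$, so that larger cubes may require larger networks, because the proof is the same.

The constants in the proof in \cite{DM} also contain norms of derivatives of $\varphi$. We make this dependence explicit. Let $B_d$ be the smallest number $B\ge1$ such that
\begin{equation}\label{eq:B}
\|\varphi\|_{C^2(D)}\le B,\qquad |\partial^ag(y)|\le B(1+|y|)^{\kappa+2-|a|}\quad\text{for all }y\in\R^d,\ |a|\le2 .
\end{equation}
Under the hypothesis of \cite{DM}, $B_d$ is automatically finite; see Corollary \ref{cor}.

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, let $B_d<\infty$, and take $q=3\kappa+4$ in \eqref{eq:rho}. For every $d\in\N$ and $\varepsilon\in(0,1]$ there is a network $\Psi$ such that
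\begin{equation}\label{eq:goal}
\|\partial_t\Psi-\cL\Psi\|_{L^2(Q)}+\|\Psi-u\|_{H^1(Q)}+\|\Psi-u\|_{L^2(\partial Q)}\le\varepsilon .
\end{equation}
It has $\lesssim(B_d/\varepsilon)^4\varepsilon^{-\beta}$ neurons, and its weights are $\lesssim\varepsilon^{-\zeta}+(B_d/\varepsilon)^8$. If $\kappa=0$, it has $\lesssim(B_d/\varepsilon)^3\varepsilon^{-\beta}$ neurons.
\end{theorem}

\begin{proof}
We may assume $\zeta\ge1$, since the claimed weight bound exceeds $1/\varepsilon$ anyway. Write $B=B_d$, let $\delta\in(0,1]$ be chosen at the end, and put
\[
N=\lceil B/\delta\rceil,\qquad M=N^3,\qquad I=[-1,T+1].
\]
We extend $X^x_s$ to $s\in I$ by setting $X^x_s=x$ for $s<0$ and $X^x_s=X^x_T$ for $s>T$.

Since $\mu$ and $\sigma$ are affine, $X^0+\sum_ix_i(X^{e_i}-X^0)$ solves \eqref{eq:sde}, and we take it as our version of $X^x$. The map $X_s:x\mapsto X^x_s$ is then affine. We measure its size by the random integer
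\[
J_s=\Big\lceil1+|X^0_s|+\sum_{i=1}^d|X^{e_i}_s-X^0_s|\Big\rceil .
\]
For $x\in D$ we have $1+|X^x_s|\le J_s$ and $|\partial_{x_i}X^x_s|\le J_s$. So \eqref{eq:rho}, \eqref{eq:B} and the chain rule give
\begin{equation}\label{eq:J}
\E J_s^q\lesssim1,\qquad \nrm{g\circ X_s}\lesssim BJ_s^{\kappa+2}\qquad(s\in I).
\end{equation}
These bounds, and \eqref{eq:G} below, justify all our differentiations under expectations.

Let $w(x,s)=\E g(X^x_s)$. Lemma \ref{lem:coef} states that $|\mu(y)|+|\sigma(y)|\lesssim1+|y|$, whence $|\cL g(y)|\lesssim B(1+|y|)^{\kappa+2}$. Using \eqref{eq:J}, and \eqref{eq:dynkin} for $f=\varphi$ and $f=g$, we get for $(x,t)\in Q$ and $s\in I$,
\begin{equation}\label{eq:w}
u(x,t)=\varphi(x)+\int_0^tw(x,r)\,dr,\qquad \nrm{w(\cdot,s)}\lesssim B,\qquad |w(x,s)-w(x,t)|\lesssim B|s-t| .
\end{equation}

\textbf{Step 1: from a step to a neuron.}
Let $H=\mathbf 1_{(0,\infty)}$ and $S=\frac12(1+\tanh)$. As a function of $s$, the indicator of $[0,t)$ is $H(t-s)-H(-s)$. We replace it by a network with one hidden neuron:
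\[
h_s(t)=S(N(t-s))-H(-s),\qquad \bar u(x,t)=\varphi(x)+\int_Ih_s(t)\,w(x,s)\,ds .
\]
Note that
\begin{equation}\label{eq:h}
|h_s|\le1,\qquad 0\le h_s'\le N,\qquad \int_\R h_s'(t)\,ds=1 .
\end{equation}
For $(x,t)\in Q$ it follows that
\begin{align*}
(\bar u-u)(x,t)&=\int_I(S-H)(N(t-s))\,w(x,s)\,ds,\\
\partial_t(\bar u-u)(x,t)&=\int_\R NS'(N(t-s))\,\big[\mathbf 1_I(s)w(x,s)-w(x,t)\big]\,ds .
\end{align*}
By \eqref{eq:w}, the first integral and its $x$-derivatives of order at most two are $\lesssim\frac BN\int_\R|S-H|$. The bracket in the second is $\lesssim B|s-t|$ in absolute value. This is also true for $s\notin I$, since then $|s-t|\ge1$. So the second integral is $\lesssim\frac BN\int_\R|r|S'(r)\,dr$. Both $S-H$ and $S'$ decay exponentially, and therefore
\begin{equation}\label{eq:ubar}
\nrm{\bar u-u}\lesssim B/N\le\delta .
\end{equation}

\textbf{Step 2: from $\bar u$ to a random product.}
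For $j\in\N$, let $\widehat g_j$ be the network of Assumption \ref{ass} for the cube $[-j,j]^d$ and the accuracy
\[
\delta_j=\min\{1,\ j^{\kappa+1}\delta\}.
\]
We ask for less accuracy on large cubes, which are rarely needed, in order to keep the weights small. Put $G_s=\widehat g_{J_s}\circ X_s$. By the chain rule, $\nrm{G_s-g\circ X_s}\lesssim J_s^2\delta_{J_s}$, which is at most $\min\{J_s^2,\delta J_s^{\kappa+3}\}$. As $q\ge2\kappa+4$, \eqref{eq:J} yields
\begin{equation}\label{eq:G}
\E\nrm{G_s-g\circ X_s}\lesssim\delta,\qquad \E\nrm{G_s}^2\lesssim B^2\qquad(s\in I).
\end{equation}
Let $\tau$ be uniform on $I$ and independent of $W$, and define
\[
Y(x,t)=(T+2)\,h_\tau(t)\,G_\tau(x).
\]
Then $\varphi+\E Y-\bar u=\int_Ih_s\,\E[G_s-g\circ X_s]\,ds$. Hence \eqref{eq:h}--\eqref{eq:G} bound the bias,
\begin{equation}\label{eq:bias}
\nrm{\varphi+\E Y-u}\lesssim\delta .
\end{equation}
Since $(h_s')^2\le Nh_s'$, they also bound the second moments: for $\partial\in\cD$ and $(x,t)\in Q$,
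\begin{equation}\label{eq:var}
\E|\partial Y(x,t)|^2\le(T+2)\int_I\big(1+h_s'(t)^2\big)\,\E\nrm{G_s}^2\,ds\lesssim B^2N .
\end{equation}

\textbf{Step 3: sampling.}
Let $(Y^{(m)},J^{(m)})$, $1\le m\le M$, be independent copies of $(Y,J_\tau)$. Let $\widehat\varphi$ be the network of Assumption \ref{ass} for accuracy $\delta$ and $c=1$, and set
\[
U=\widehat\varphi+\frac1M\sum_{m=1}^MY^{(m)} .
\]
The mean square error is the squared bias plus the variance. So \eqref{eq:bias} and \eqref{eq:var} give
\begin{equation}\label{eq:mse}
\E|\partial(U-u)(x,t)|^2\lesssim\delta^2+\frac{B^2N}{M}\le2\delta^2\qquad\text{for all }\partial\in\cD,\ (x,t)\in Q .
\end{equation}
The coefficients of $\cL$ on $D$, the cardinality of $\cD$, the volume $T$ of $Q$ and the area $2+2dT$ of $\partial Q$ are all $\lesssim1$. Integrating \eqref{eq:mse} over $Q$ and over $\partial Q$ thus gives $\E\,\cE(U-u)^2\lesssim\delta^2$. Consequently, the random variable
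\[
\delta^{-2}\cE(U-u)^2+\frac1M\sum_{m=1}^M(J^{(m)})^q
\]
has mean $\lesssim1$. Fix an outcome at which it does not exceed its mean. As $q\ge3(\kappa+1)$, this outcome satisfies
\begin{equation}\label{eq:sample}
\cE(U-u)\lesssim\delta,\qquad \max_m\,(J^{(m)})^{\kappa+1}\lesssim M^{1/3}=N .
\end{equation}

\textbf{Step 4: network size.}
The function $U$ is a sum of $M+1$ products, namely $\widehat\varphi\cdot1$ and the sampled copies of $h_\tau\cdot\frac{T+2}{M}G_\tau$. Consider the $m$-th copy of $G_\tau$ and let $j=J^{(m)}$. It is a network, because the affine map $X_\tau$ merges with the first layer of $\widehat g_j$. It has $\lesssim j^\kappa\delta^{-\beta}$ neurons. By $\zeta\ge1$ and \eqref{eq:sample}, its weights are
\[
\lesssim j^{\kappa+1}\delta_j^{-\zeta}\le\max\{j^{\kappa+1},\delta^{-\zeta}\}\lesssim N+\delta^{-\zeta} .
\]
Its norm $\nrm{\cdot}$ is $\lesssim Bj^{\kappa+2}\lesssim BN^2\le M$. Moreover, $h_\tau$ has norm and weights $\lesssim N$, and $\nrm{\widehat\varphi}\le B+1\le2N$.

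Thus every factor is a network with norm $\lesssim N$, weights $\lesssim N+\delta^{-\zeta}$ and at most $n$ neurons. Here $n\lesssim N\delta^{-\beta}$ in general, and $n\lesssim\delta^{-\beta}$ if $\kappa=0$. Lemma \ref{lem:net} turns $U$ into a single network $\Psi$ with $\nrm{\Psi-U}\le\delta$. This network has $\lesssim N^3n$ neurons, and its weights are
\[
\lesssim N+\delta^{-\zeta}+MN^4/\delta\lesssim\delta^{-\zeta}+N^8 .
\]
Since $\cE(v)\lesssim\nrm{v}$, \eqref{eq:sample} gives $\cE(\Psi-u)\le C_1(d\rho)^{\lambda_1}\delta$, where $C_1,\lambda_1\ge1$ depend only on the fixed constants. Choose $\delta=\varepsilon/(C_1(d\rho)^{\lambda_1})$. Then $1/\delta\lesssim1/\varepsilon$ and $N\lesssim B/\varepsilon$, and the theorem follows.
\end{proof}

We now recover \cite[Theorem 3.3]{DM}. The exponents below are no larger than those in \eqref{eq:old}, because $4+\beta<2+p+\beta$ and $11<8p+6$.

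\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold with $\kappa=0$, and take $q=4$. Then $B_d<\infty$ for every $d$. There are $C,\lambda>0$ such that, for every $d\in\N$ and $0<\varepsilon\le B_d^{-3}$, \eqref{eq:goal} holds for a network with at most
\[
C(d\rho)^\lambda\varepsilon^{-(4+\beta)}\ \text{ neurons, and weights bounded by }\ C(d\rho)^\lambda\varepsilon^{-\max\{\zeta,11\}} .
\]
The same is true for all $\varepsilon\in(0,1]$, with $C,\lambda$ depending also on $K$, if for some $K$ independent of $d$ either
\begin{enumerate}
\item[(a)] the networks in Assumption \ref{ass} have depth at most $K$, or
\item[(b)] $|\partial^a\varphi(y)|\le K\big(d\rho(1+|y|)\big)^K$ for all $y\in\R^d$ and $|a|\le4$, where now $q=3K+10$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta=1$ in Assumption \ref{ass}. Whatever $c$ is, the networks have at most $n=C_0d^\alpha$ neurons, weights at most $A=C_0d^\varpi$, and depth at most some $L\le n$. Let $\Lambda=2nA$. Their values at the origin are bounded by $\Lambda$. Since $|\tanh'|,|\tanh''|\le1$, induction on $k$ shows that the outputs of the $k$-th affine map have first partial derivatives bounded by $\Lambda^k$ and second ones bounded by $\Lambda^{2k}$, on all of $\R^d$. As $c$ is arbitrary, $B_d\le3d\Lambda^{2L}$.

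If $\varepsilon\le B_d^{-3}$, then $B_d/\varepsilon\le\varepsilon^{-4/3}$, and Theorem \ref{thm} with $\kappa=0$ gives the first claim. In case (a), $B_d\le3d\Lambda^{2K}$ is polynomial in $d$. In case (b), we apply the theorem with $\kappa=K+2$, for which Assumption \ref{ass} holds a fortiori. By Lemma \ref{lem:coef} and the product rule, the corresponding $B_d$ is bounded by a polynomial in $d\rho$.
\end{proof}

\begin{remark}\label{rem:form}
The first part of Corollary \ref{cor} gives \eqref{eq:old} for $\varepsilon\to0$ with no hypothesis beyond those of \cite{DM}. There, $\varphi\in C^5$ is assumed and $q>2$ is an unspecified exponent independent of $d$. We read $\rho_d$ as $\max\{1,\rho_d\}$ and take $\varepsilon\le1$, since otherwise \eqref{eq:old} could allow less than one neuron.

The proof in \cite{DM} absorbs global Lipschitz constants of the derivatives of $\varphi$ into a constant that it treats as polynomial in $d$ and $\rho_d$; see \cite[(3.14)--(3.19)]{DM}. Condition (b) is a weak form of this convention. Under it, the bounds hold for all $d$ and all $\varepsilon\le1$.
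\end{remark}

\begin{remark}
The estimate \eqref{eq:mse} holds at every point. The norms over $Q$ in \eqref{eq:goal} may therefore be taken with respect to any given Borel probability measure, with the same proof.
\end{remark}

\begin{remark}
For constant $\mu$ and $\sigma$ we have $X^x_t-X^x_s=\mu(t-s)+\sigma(W_t-W_s)$, so that $\rho_d\le C_{p,q,T}(|\mu|+|\sigma|)$. If $|\mu|+|\sigma|$ grows polynomially in $d$, as for the heat equation, then $(d\rho)^\lambda$ may be replaced by a power of $d$. This recovers \cite[Theorem 3.5]{DM}.
\end{remark}

\section{Discussion}\label{sec:4}

The proof is governed by one trade-off. A neuron of slope $N$ causes a bias of order $1/N$ and a variance of order $N$. Accuracy $\varepsilon$ thus calls for $N\sim\varepsilon^{-1}$ and $M\sim\varepsilon^{-3}$ samples, each costing about $\varepsilon^{-\beta}$ neurons. The derivatives of the translates of this neuron integrate exactly to one, which is why no ramp or partition of unity has to be emulated. And since we sample the networks $G_s$ themselves, the error of replacing $g$ by a network is just one more term in the bias.

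Several ingredients come from earlier work. The plan of emulating Dynkin's formula by products of a factor in time and a factor in space is that of \cite{DM}. Merging the affine flow into the first layer, and fixing a good outcome of a Monte Carlo sum, are taken from \cite{GHJW,BGJ}. Sampling an integral representation is Maurey's method \cite{Pis}. Barron \cite{Bar} applied it to mixtures of steps, which he replaced by steep sigmoids. Random times in Duhamel-type integrals appear in multilevel Picard methods \cite{HJKNW}, and in the random feature networks of \cite{GFSY}, whose features are heat kernels. The formulas for the identity and the product in Lemma \ref{lem:net} are standard difference quotients of the activation function \cite{Pin,DLM}.

Our contribution is to combine these ideas into the single estimate \eqref{eq:mse}, and to let the accuracy $\delta_j$ depend on the sample. The latter is what preserves the exponent $\zeta$. In \cite[(3.29)]{DM}, the sampled flows are taken to be bounded independently of $M$. A $q$-th moment bound, however, controls the largest of them only up to a factor $M^{1/q}$, and this factor would otherwise multiply the weights.

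Two limitations are shared with the argument of \cite{DM}. First, the bounds are polynomial in $d$ only if $\rho_d$ is. Second, when neither (a) nor (b) holds and $\varepsilon>B_d^{-3}$, we obtain only the bounds of Theorem \ref{thm}, with their explicit dependence on $B_d$. We also make no claim that the exponents are optimal.

\begin{thebibliography}{99}

\bibitem{AJKP} J.~Ackermann, A.~Jentzen, B.~Kuckuck, and J.~L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations. arXiv:2406.10876, 2024.

\bibitem{Bar} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem{BGJ} J.~Berner, P.~Grohs, and A.~Jentzen. Analysis of the generalization error: empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{SIAM J. Math. Data Sci.}, 2:631--657, 2020.

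\bibitem{DLM} T.~De Ryck, S.~Lanthaler, and S.~Mishra. On the approximation of functions by tanh neural networks. \emph{Neural Networks}, 143:732--750, 2021.

\bibitem{DM} T.~De Ryck and S.~Mishra. Error analysis for physics-informed neural networks (PINNs) approximating Kolmogorov PDEs. \emph{Adv. Comput. Math.}, 48:79, 2022. Our numbering refers to arXiv:2106.14473.

\bibitem{DM22} T.~De Ryck and S.~Mishra. Generic bounds on the approximation error for physics-informed (and) operator learning. \emph{Adv. Neural Inf. Process. Syst.}, 35, 2022. arXiv:2205.11393.

\bibitem{GFSY} K.~Georgiou, G.~Fabiani, C.~Siettos, and A.~N. Yannacopoulos. HEATNETs: explainable random feature neural networks for high-dimensional parabolic PDEs. arXiv:2511.00886, 2025.

\bibitem{GHJW} P.~Grohs, F.~Hornung, A.~Jentzen, and P.~von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Mem. Amer. Math. Soc.}, 284(1410), 2023.

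\bibitem{HJS} F.~Hornung, A.~Jentzen, and D.~Salimova. Space-time deep neural network approximations for high-dimensional partial differential equations. arXiv:2006.02199, 2020.

\bibitem{HJKNW} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A. Nguyen, and P.~von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. arXiv:1807.01212, 2018.

\bibitem{KS} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{Pin} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.}, 8:143--195, 1999.

\bibitem{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~V, \'Ecole Polytechnique, 1981.

\bibitem{RPK} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.

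\end{thebibliography}

\appendix

\section{Additional material for Section \ref{sec:3}}

The first lemma shows that $\rho$ controls the coefficients, so that their growth in $d$ need not be assumed.

\begin{lemma}\label{lem:coef}
For all $y\in\R^d$ we have $|\mu(y)|+|\sigma(y)|\lesssim1+|y|$.
\end{lemma}

\begin{proof}
Let $t=\min\{T,(8d\rho)^{-p}\}$. By \eqref{eq:rho}, $\|X^x_s-x\|_{L^2(\mathbb P)}\le1/(8d)$ for $s\le t$ and $x\in D$. Let
\[
b=\max_{x\in D}\ \max\big\{t|\mu(x)|,\ \sqrt t\,|\sigma(x)|\big\}.
\]
Comparing values at $0$ and at the $e_i$ shows that $\mu$ and $\sigma$ have Lipschitz constants at most $2db/t$ and $2db/\sqrt t$. For $x\in D$, \eqref{eq:sde} reads
\[
t\mu(x)+\sigma(x)W_t=(X^x_t-x)-\int_0^t\big(\mu(X^x_s)-\mu(x)\big)\,ds-\int_0^t\big(\sigma(X^x_s)-\sigma(x)\big)\,dW_s .
\]
The left side has $L^2(\mathbb P)$-norm $(t^2|\mu(x)|^2+t|\sigma(x)|^2)^{1/2}$. By the triangle inequality and It\^o's isometry, the right side has norm at most $\frac18+\frac b4+\frac b4$. Hence $b\le\frac18+\frac b2$, that is, $b\le\frac14$. Since $1/t\lesssim1$, the values of $\mu$ and $\sigma$ at the origin and their Lipschitz constants are $\lesssim1$.
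\end{proof}

The second lemma turns a sum of products of networks, possibly of different depths, into one network.

\begin{lemma}\label{lem:net}
Let $R\ge1$ and $\delta\in(0,1]$. Let $f_i,\tilde f_i$, $1\le i\le m$, be networks with at most $n$ neurons, weights bounded by $A$, and $\nrm{f_i},\Vert\tilde f_i\Vert_*\le R$. Then there is a network $\Psi$, with at most $Cmn$ neurons and weights bounded by $\max\{A,CmR^4/\delta\}$, such that $\Vert\Psi-\sum_if_i\tilde f_i\Vert_*\le\delta$. Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may take $n\in\N$. Let $\theta\in(0,1]$. All constants in this proof are absolute.

\emph{Equal depths.} Let $t_k$ be the $k$-fold iterate of $\tanh$. Using $|\tanh''z|\le2|z|$, induction gives $|t_k(z)|\le|z|$, $0<t_k'\le1$ and $|t_k''(z)|\le2k|z|$. The function
\[
\iota_k(y)=\frac k\theta\,t_k\Big(\frac{\theta y}k\Big)
\]
therefore maps $[-1,1]$ to itself and satisfies $\iota_k(0)=0$, $\iota_k'(0)=1$ and $|\iota_k''(y)|\le2\theta^2|y|$. So it is within $2\theta^2$ of the identity in $C^2([-1,1])$, for every $k$.

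Each given network $f$ has $n-k$ hidden layers for some $1\le k\le n$. Multiply its output layer by $\theta/(kR)$, append a chain of $k$ neurons, and take $k$ parallel copies of the last one. These copies add up to $\theta\,\iota_k(f/R)$. The result has exactly $n$ hidden layers, at most $3n$ neurons, and weights bounded by $\max\{A,1\}$.

\emph{Products.} Since $\tanh''(1)\neq0$, we can define
\[
\psi(r)=\frac{\tanh(1+r)+\tanh(1-r)-2\tanh(1)}{\tanh''(1)},\qquad P(y,z)=\frac{\psi(\theta(y+z))-\psi(\theta(y-z))}{4\theta^2}.
\]
The smooth function $\psi(r)-r^2$ vanishes to fourth order at $0$, so $P(y,z)-yz$ is $\mathcal O(\theta^2)$ in $C^2([-1,1]^2)$. The same then holds for $P(\iota_k(y),\iota_{\tilde k}(z))-yz$, uniformly in $k$ and $\tilde k$. Let $k_i,\tilde k_i$ be the values of $k$ for $f_i,\tilde f_i$, and set
\[
\Psi=R^2\sum_{i=1}^mP\big(\iota_{k_i}(f_i/R),\ \iota_{\tilde k_i}(\tilde f_i/R)\big).
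\]
The chain rule gives $\Vert\Psi-\sum_if_i\tilde f_i\Vert_*\le C'mR^2\theta^2$ with $C'\ge1$. The function $\Psi$ is a network: run the $2m$ lengthened networks in parallel and add one hidden layer of $4m$ neurons. The weights of that layer are $0$ or $\pm1$, and the output weights are $\mathcal O(R^2\theta^{-2})$. Taking $\theta^2=\delta/(C'mR^2)$ completes the proof.
\end{proof}

\end{document}
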